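# Aggregating Hydropower Flexibilities by Generalized Polymatroids: A Sharp Logarithmic Loss for Steady Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric Vehicles (EVs) can be aggregated exactly in the Unit Commitment (UC) problem because their flexibility sets are generalized polymatroids. Arvis et al. suggested extending this approach to hydropower. We determine how far it extends for $R$ plants in series, with constant heads and no delay or spillage. We call such a cascade steady if its operating margins are symmetric and constant in time. For $R\geq4$, the worst-case factor lost by the best generalized-polymatroid model of a steady cascade, over all horizons, lies between $\lfloor\log_2R\rfloor+1$ and $\log_2R+4$. The lower bound comes from an explicit cascade with nested two-level tariffs. The upper bound is achieved by an explicit fleet of at most $R^2$ independent batteries. We also show that the loss remains unbounded when all heads and reservoir volumes are equal.

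## I. INTRODUCTION

### A. Context

Large UC models replace populations of flexible devices by aggregates. For lossless EVs and batteries, this can be done without error. Each device is described by a generalized polymatroid (g-polymatroid), and this class is closed under Minkowski sums [3]. Arvis, Beaude, Gast, Gaubert and Gaujal [1] use this fact to solve the UC problem by cutting planes, with submodular minimization as the separation oracle. The whole fleet then adds a single variable per time step.

In [1], hydroelectric plants are ordinary production units, and each one enlarges the dimension of the problem. The paper ends by proposing to treat hydropower as a flexibility too. An isolated reservoir obeys the same constraints as an EV. In a cascade, however, the plants share their water. We ask how well any g-polymatroid can describe the resulting flexibility.

### B. Contribution

We work with linear cascades, without delay or spillage and with prescribed initial and final volumes. The *distortion* of a flexibility set $H$ is the best factor $\kappa$ such that $Q\subseteq H\subseteq\kappa Q$ for some g-polymatroid $Q$. Let $\kappa_R$ be its supremum over all horizons and all steady cascades with at most $R$ plants. Our main result (Theorem 2) is
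$$\lfloor\log_2R\rfloor+1\;\leq\;\kappa_R\;\leq\;\log_2R+4\qquad(R\geq4).$$
Each doubling of the cascade thus costs one unit of distortion, up to an additive constant overall. Already for two plants the distortion can approach 2.

The extremal example uses widely separated heads and a very long horizon. With equal heads, equal volumes and a horizon $R^{O(\log\log R)}$, we still obtain a distortion $\Omega(\sqrt{\log R})$ (Theorem 4).

The upper bound uses only batteries, so the algorithm of [1] applies to it unchanged. It extends to time-varying margins, at a cost proportional to their spread (Corollary 1). We also identify a class of cascades for which aggregation is exact (Proposition 2), and we express both bounds as cost savings in the convex UC problem (Corollary 2).

### C. Related work

Exact aggregates of storage fleets were given by Angeli et al. [5], and in g-polymatroid form by Mukhi et al. [3]. Later extensions cover local network constraints [4], as well as infinite populations and charging efficiencies [2]. In these models, stored energy does not pass from one device to the next through a turbine.

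The aggregation of reservoirs goes back at least to the composite model of Arvanitidis and Rosing [6]. Its accuracy has been assessed on case studies [7], and conditions for reducing a system to a single reservoir are discussed in [8]. We know of no earlier lower bound for cascades that holds against all g-polymatroids, nor of a worst-case guarantee for representing them by batteries.

Several of our tools are classical. Lemma 2 is the translation argument of $L^\natural$-convexity [10], as used in inventory theory [11]. Splitting a trajectory according to dyadic speeds follows the idea of $K$-divisibility [12]. The interval condition in Lemma 3 is that of preemptive scheduling [14]. The logarithmic bounds were suggested by random tree embeddings [15] and by lower bounds for transportation norms [16], although we use neither result.

### D. Organisation of the paper

Section II introduces the model. Section III recalls the facts we need on g-polymatroids and states the main theorem. The lower bounds are proved in Section IV and the upper bound in Section V. Section VI lists open questions.

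## II. THE UC PROBLEM AND HYDROPOWER FLEXIBILITIES

The horizon is $\mathcal T=\{1,\dots,T\}$. We write $p(A)=\sum_{t\in A}p_t$ and $\Delta x(t)=x(t)-x(t-1)$. Inequalities between functions of time are pointwise. For a nonempty compact set $C\subseteq\mathbb R^{\mathcal T}$, let $h_C(\pi)=\max_{p\in C}\langle\pi,p\rangle$ and $h_C(A)=\max_{p\in C}p(A)$.

### A. Modeling hydropower flexibilities

The plants are numbered $1,\dots,R$ from upstream to downstream. At step $t$, plant $r$ releases a volume $q_r(t)$ from its reservoir and produces $\eta_rq_r(t)$. We call $\eta_r>0$ its *head*. The reservoir receives a given natural inflow and the release of plant $r-1$. Releases and volumes have lower and upper bounds, and the initial and final volumes are prescribed.

Fix a feasible reference schedule. Let $x_r(t)$ be the cumulative release of plant $r$ in excess of the reference, and put $x_0=0$. The volume of reservoir $r$ then deviates by $x_{r-1}-x_r$. The constraints become $x_r(0)=x_r(T)=0$ and
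$$-c^-_{r,t}\leq\Delta x_r(t)\leq c^+_{r,t},\qquad -s^-_{r,t}\leq x_r(t)-x_{r-1}(t)\leq s^+_{r,t}.\tag{1}$$
The numbers $c^\pm_{r,t}$ and $s^\pm_{r,t}$ are the *margins* left by the reference schedule. The *flexibility set* is
$$H=\Big\{\sum_{r=1}^R\eta_r\Delta x_r\ \Big|\ x\text{ feasible}\Big\}.$$

**Definition 1.** A cascade has **spread** $(\gamma,\gamma')$ if there are $c_r,s_r>0$ such that $c^\pm_{r,t}\in[c_r,\gamma c_r]$ and $s^\pm_{r,t}\in[s_r,\gamma's_r]$ for all $r,t$. It is **steady** if it has spread $(1,1)$. In that case (1) reads
$$|\Delta x_r|\leq c_r,\qquad|x_r-x_{r-1}|\leq s_r,\tag{2}$$
and we write $H=H(c,s)$.

For example, a cascade is steady when its inflows and bounds are constant, the natural flow is at the middle of each release range, and the reservoirs start and end half full. Every positive $(c,s)$ arises in this way.

### B. Modeling the Unit Commitment problem

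We add a hydropower deviation $p\in Q$ to the model of [1]:
$$V(Q)=\min\Big\{C(z)\ \Big|\ \sum_nz^n+p=D+p^{\rm EV},\ \ z\in\mathcal K,\ \ p^{\rm EV}\in\mathcal P,\ \ p\in Q\Big\}.\tag{3}$$
Here $z=(z^n)$ collects the outputs of the other units, $\mathcal K$ is compact, $C$ is linear, and $\mathcal P$ is the EV aggregate. The demand $D$ is net of the reference hydropower production. The problem is *convex* if $\mathcal K$ is convex. We assume that it is feasible for $Q=\{0\}$, and we call $V(\{0\})-V(Q)$ the *saving* obtained from $Q$.

## III. GENERALIZED POLYMATROIDS AND DISTORTION

### A. Basics of generalized polymatroids

**Definition 2.** A (bounded) **g-polymatroid** is a set
$$\{p\mid g(A)\leq p(A)\leq f(A)\ \text{ for all }A\subseteq\mathcal T\},$$
where $f$ and $-g$ are finite submodular functions vanishing at $\emptyset$, and $f(A)-g(B)\geq f(A\setminus B)-g(B\setminus A)$ for all $A,B$.

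For $c,e\geq0$, let $X(c,e)$ be the set of trajectories $x$ with $x(0)=x(T)=0$, $|\Delta x|\leq c$ and $|x|\leq e$. The *battery* $B(c,e)=\{\Delta x\mid x\in X(c,e)\}$ is a special case of the EV model of [1].

**Theorem 1** (See [9], and [3] for batteries).

1. *Batteries are g-polymatroids. Minkowski sums and real multiples of g-polymatroids are g-polymatroids.*
2. *(Greedy property.) If $Q$ is a g-polymatroid and $A_0\supseteq\dots\supseteq A_m$, then some $q\in Q$ satisfies $q(A_k)=h_Q(A_k)$ for all $k$.*

### B. The distortion of a cascade

**Definition 3.** The **distortion** $\kappa(H)$ is the infimum of the numbers $\kappa\geq1$ such that $Q\subseteq H\subseteq\kappa Q$ for some g-polymatroid $Q$.

**Remark.** All our examples satisfy $H=-H$, so allowing translations would not help. Indeed, if $Q\subseteq H\subseteq v+\kappa Q$, then $Q'=\frac12(Q+(-Q))$ satisfies $Q'\subseteq H\subseteq\kappa Q'$.

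**Theorem 2.** *Let $R\geq4$. The supremum $\kappa_R$ of the distortion, over all horizons and all steady cascades with at most $R$ plants, satisfies*
$$\lfloor\log_2R\rfloor+1\leq\kappa_R\leq\log_2R+4.$$

This follows from Theorem 3 and Corollary 1 below. All our lower bounds rest on the next observation.

**Lemma 1.** *Let $A_0\supseteq\dots\supseteq A_m$, and suppose that $\sum_kp(A_k)\leq\Gamma$ for all $p\in H$, where $\Gamma>0$. Then $\sum_kh_Q(A_k)\leq\Gamma$ for every g-polymatroid $Q\subseteq H$, and $\kappa(H)\geq\sum_kh_H(A_k)/\Gamma$.*

*Proof.* Apply the hypothesis to the point $q$ given by the greedy property. If moreover $H\subseteq\kappa Q$, then $h_H\leq\kappa h_Q$. ∎

## IV. LOWER BOUNDS ON THE DISTORTION

### A. Dyadic cascades

Let $R=2^m$ with $m\geq1$, and let $s_r=1$ for all $r$. Denote by $\ell_r$ the largest power of 2 dividing $r$. Plant $r$ has *depth* $k$ if $\ell_r=2^{m-k}$. Its *tent* is
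$$\Lambda_r(j)=\max(\ell_r-|j-r|,0),\qquad0\leq j\leq R.$$
It is positive only at $r$ and at deeper plants. We will choose the $c_r$ so that deeper plants have larger $c_r$, and so that $\tau_r=\ell_r/c_r$ is an integer.

A *pulse of type $r$* is a set of steps $P=(a,b]$ with $b-a=2\tau_r$. Its *slot* is $(a-\tau_r,b+\tau_r]$, and is required to lie in $\mathcal T$. Let $\beta_P$ be the piecewise affine function with values $0,-1,1,0$ at the times $a-\tau_r,\ a,\ b,\ b+\tau_r$, extended by zero. The schedule
$$x_j(t)=\Lambda_r(j)\,\beta_P(t)\tag{4}$$
satisfies (2). Indeed, $\Lambda_r$ is 1-Lipschitz, and $|\Delta x_j|\leq c_r\leq c_j$ wherever $\Lambda_r(j)>0$. This schedule yields $p(P)=2\sum_j\eta_j\Lambda_r(j)\geq2\eta_r\ell_r$. Such schedules can be added when their slots are disjoint.

### B. The extremal example

**Theorem 3.** *Let $R=2^m$ with $m\geq1$, and let $0<\varepsilon\leq1$. There are a horizon, a steady cascade with $R$ plants and sets $A_0\supseteq\dots\supseteq A_m$ such that*
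$$h_H(A_k)\geq2R\ \text{ for all }k,\qquad\sum_{k=0}^mp(A_k)\leq2R(1+\varepsilon)\ \text{ for all }p\in H.$$
*In particular, $\kappa(H)\geq(m+1)/(1+\varepsilon)$.*

Serving a pulse pushes some reservoirs towards their limits at the endpoints of the pulse. Next to each endpoint we place many shorter pulses, which only a faster plant located among those reservoirs can exploit. The gains at all depths are then paid for by the same storage.

*Proof.* **Parameters.** Let $M=\lceil6R^2/\varepsilon\rceil$, so that $M\geq4R$. Give the plants distinct ranks $\rho(r)\in\{0,\dots,R-1\}$, with deeper plants ranked higher. Set
$$\eta_r=M^{-\rho(r)},\qquad c_r=M^{R(\rho(r)-R)},\qquad T=4\tau_R.$$

**Pulses.** We build pulses in stages $0,\dots,m$. A pulse of stage $k$ has a type of depth $k$. Each of its two endpoints $t$ carries a *mark* $(t,i,j,\sigma)$, where $[i,j]\subseteq[0,R]$ is a dyadic interval of length $2^{m-k}$ and $\sigma=\pm1$.

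Stage 0 consists of the pulse $(a,b]=(\tau_R,3\tau_R]$ of type $R$, with marks $(a,0,R,-1)$ and $(b,0,R,+1)$.

Now take a pulse of stage $k-1$ and type $r'$, and one of its marks $(t,i,j,\sigma)$. The plant $r=(i+j)/2$ has depth $k$. Inside the pulse, place a *train* of $n=\eta_{r'}/\eta_r$ pulses of type $r$, whose slots are consecutive and begin or end at $t$. Each new pulse $(a,b]$ receives the marks
$$\begin{aligned}(b,i,r,\sigma),\ (a,r,j,\sigma)&\quad\text{if }\sigma=+1,\\(a,i,r,\sigma),\ (b,r,j,\sigma)&\quad\text{if }\sigma=-1.\end{aligned}$$

The number $n$ is an integer at most $M^{R-1}$, and the train lasts $4n\tau_r$ steps. Every plant $l$ of lower rank than $r$ has $c_l\leq M^{-R}c_r$, so
$$c_l\cdot4n\tau_r\leq4R/M\leq1.\tag{5}$$
Taking $l=r'$ gives $4n\tau_r\leq\tau_{r'}$. Hence the two trains of a pulse fit in its two halves, and the slots of a given stage are disjoint.

Let $A_k$ be the union of the pulses of stage $k$. These sets are nested. Give a pulse of type $r$ the *weight* $\eta_r$. Each train weighs as much as its parent pulse, so stage $k$ has total weight $2^k$. Adding the schedules (4) over stage $k$ gives
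$$h_H(A_k)\geq2\cdot2^{m-k}\cdot2^k=2R.$$

**Only plant $r$ matters in a pulse of type $r$.** Fix any feasible $x$, with output $p$. Let $P=(a,b]$ have type $r$. For $l\neq r$ we claim that
$$\eta_l\,|x_l(b)-x_l(a)|\leq2R\eta_r/M.$$
If $l$ has higher rank, this follows from $\eta_l\leq\eta_r/M$ and $|x_l|\leq R$. If $l$ has lower rank, it follows from $\eta_l\leq M^{R-1}\eta_r$ and $2\tau_rc_l\leq2RM^{-R}$.

Let $G_k$ be the sum of $\eta_r(x_r(b)-x_r(a))$ over the pulses of stage $k$, where $r$ is the type of the pulse. The claim gives
$$p(A_k)\leq G_k+2^k\cdot2R^2/M.\tag{6}$$

**The gains telescope.** Define the *score* of a mark $(t,i,j,\sigma)$ as $\sigma(x_j(t)-x_i(t))$. By (2), it is at most $j-i$. Let $S_k$ be the sum of the scores of stage $k$, each multiplied by the weight of its pulse. Then $S_0=G_0$ and $S_m\leq2\cdot2^m=2R$.

Consider a pulse $(a,b]$ of type $r$ in the train of the mark $(t,i,j,\sigma)$. For either sign, its two scores add up to
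$$x_r(b)-x_r(a)+\sigma\big(x_j(t')-x_i(t'')\big),\qquad\text{where }\{t',t''\}=\{a,b\}.$$
Each of $i,j$ is either 0 or a plant of lower rank than $r$. By (5), replacing $t'$ and $t''$ by $t$ changes this expression by at most $8R/M$. Since the train weighs as much as its parent, summing over stage $k$ gives
$$S_k\geq S_{k-1}+G_k-2^k\cdot8R/M.\tag{7}$$

Finally, combine (6), (7) and $\sum_k2^k<2R$:
$$\sum_kp(A_k)\leq2R\Big(1+\frac{2R^2+8R}M\Big)\leq2R(1+\varepsilon).$$
Lemma 1 gives the bound on $\kappa(H)$. ∎

### C. Equal heads and equal volumes

The previous example has heads in ratio up to $M^{R-1}$ and horizon $4RM^{R^2}$. Much milder data already force an unbounded distortion.

**Theorem 4.** *Let $R=2^m$ with $m\geq1$, and let $L=44(m+1)$. There is a steady cascade with $R$ plants, $\eta_r=s_r=1$ for all $r$, and horizon $T=4L^m$, such that $\kappa(H)\geq\frac18\sqrt{m+1}$.*

*Proof.* For plants of depth $k$, set $c_r=(2/L)^{m-k}$, so that $\tau_r=L^{m-k}$. Stage 0 is the pulse $(L^m,3L^m]$. Each pulse of stage $k-1$ contains two pulses of stage $k$, formed by its first and its last $2L^{m-k}$ steps. Let $A_k$ be the union of the $2^k$ pulses of stage $k$. Their slots are disjoint because $L\geq3$.

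Let $W_k$ be the sum of $\sum_j\Lambda_r(j)$ over the plants $r$ of depth $k$. Then $W_0=R(R+1)/2$, and $W_k=R^2/2^{k+1}$ for $k\geq1$. Hence
$$R^2/2\leq2^kW_k\leq R^2.$$
Tents of equal depth do not overlap. We may therefore add the schedules (4) over all plants of depth $k$ and all pulses of stage $k$. This gives $h_H(A_k)\geq2^{k+1}W_k\geq R^2$.

Now let $x$ be feasible, and expand it in the basis of tents: $x_j(t)=\sum_r\alpha_r(t)\Lambda_r(j)$. The coefficients are
$$\alpha_R=\frac{x_R}R,\qquad\alpha_r=\frac{2x_r-x_{r-\ell_r}-x_{r+\ell_r}}{2\ell_r}\quad(r<R).$$
Let $\bar\alpha_l$ be the mean of the $\alpha_r$ of depth $l$. Then $\sum_jx_j=\sum_lW_l\bar\alpha_l$ and $|\Delta\bar\alpha_l|\leq2L^{l-m}$. The increments of the tents form the Haar basis, so Parseval's identity and Jensen's inequality give
$$\sum_l\bar\alpha_l(t)^2\leq\frac1R\sum_j\big(x_j(t)-x_{j-1}(t)\big)^2\leq1.\tag{8}$$

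Let $E_k$ be the set of the $2^{k+1}$ endpoints of stage $k$, so that $E_0\subseteq\dots\subseteq E_m$. Let $\|\cdot\|_k$ denote the root mean square on $E_k$. We have $\sum_kp(A_k)=\sum_lW_l\Sigma_l$, where $\Sigma_l$ is the sum of $\bar\alpha_l(b)-\bar\alpha_l(a)$ over the pulses $(a,b]$ of all stages.

The stages $k>l$ contribute at most $\sum_{k>l}2^k\cdot4L^{l-k}\leq16\cdot2^l/L$ to $\Sigma_l$. By Cauchy–Schwarz, the stages $k\leq l$ contribute at most
$$\sum_{k\leq l}\sqrt{|E_k|\,|E_l|}\ \|\bar\alpha_l\|_l\leq7\cdot2^l\|\bar\alpha_l\|_l.$$

For $l<m$, send each point of $E_m$ to the endpoint that its ancestor pulse of stage $l+1$ shares with stage $l$. This map onto $E_l$ has fibers of equal size, and it moves points by at most $2L^{m-l-1}$. Thus $\|\bar\alpha_l\|_l\leq\|\bar\alpha_l\|_m+4/L$, which is also true for $l=m$. Using (8) and Cauchy–Schwarz again,
$$\sum_kp(A_k)\leq R^2\sum_{l=0}^m\Big(7\|\bar\alpha_l\|_m+\frac{44}L\Big)\leq R^2\big(7\sqrt{m+1}+1\big)\leq8R^2\sqrt{m+1}.$$
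Lemma 1 concludes the proof. ∎

### D. Unequal margins

Without an assumption on the margins, there is no bound in terms of $R$ alone.

**Proposition 1.** *For every $\gamma\geq1$, some cascade with two plants and spread $(\gamma,1)$ has distortion at least $\gamma/3$.*

*Proof.* Take an integer $n\geq\gamma/2$, and set $T=4n$, $\eta_1=\eta_2=1$, $s_1=n$ and $s_2=1$. The release margins of plant 1 are 1 at odd steps and $1/\gamma$ at even steps. Those of plant 2 are the reverse. Let $O$ and $E$ be the odd and the even steps of $\{1,\dots,2n\}$.

Let plant 1 release one extra unit at each step of $O$, and plant 2 at each step of $E$. Let them withhold water in the same pattern during the second half of the horizon. This schedule and its opposite are feasible. Since $p(\mathcal T)=0$ on $H$, they show that $h_H(O)\geq n$ and $h_H(\mathcal T\setminus E)\geq n$.

On the other hand, every feasible schedule satisfies
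$$p(O)+p(\mathcal T\setminus E)=x_1(2n)-x_2(2n)-2\sum_{t\in E}\Delta x_1(t)+2\sum_{t\in O}\Delta x_2(t)\leq1+\frac{4n}\gamma\leq\frac{6n}\gamma.$$
Apply Lemma 1 to $\mathcal T\setminus E\supseteq O$. ∎

## V. A MATCHING FLEET OF BATTERIES

Consider a steady cascade. Place plant $r$ at the position $y_r=s_1+\dots+s_r$, and set $y_0=c_0=0$. By (2), $|x_r-x_j|\leq|y_r-y_j|$. For $i\in\mathbb Z$, define
$$d_{r,i}=\min\{|y_r-y_j|\ :\ 0\leq j\leq R,\ c_j\leq2^i\},\qquad e_{r,i}=d_{r,i-1}-d_{r,i}\geq0.$$
Thus $d_{r,i}$ is the storage between plant $r$ and the nearest plant of release margin at most $2^i$. Our model is
$$F(c,s)=\sum_{r=1}^R\eta_r\sum_{i\in\mathbb Z}B\big(3\cdot2^{i-1},\,e_{r,i}\big).\tag{9}$$
We have $e_{r,i}=0$ unless some $c_j$ lies in $(2^{i-1},2^i]$. Hence (9) is a sum of at most $R^2$ batteries.

**Theorem 5.** *For every steady cascade with $R$ plants and every horizon,*
$$H(c,s)\subseteq F(c,s)\subseteq H\big(6c,\,(\log_2R+4)s\big).$$

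The proof relies on two lemmas.

### A. Synchronizing batteries

**Lemma 2.** *Fix $\pi\in\mathbb R^{\mathcal T}$ and $c>0$. There are maximizers $\xi(c,e)$ of $\langle\pi,\Delta x\rangle$ over $X(c,e)$ such that $|\xi(c,e)-\xi(c,e')|\leq|e-e'|$ for all $e,e'\geq0$.*

*Proof.* Let $x$ and $x'$ be maximizers for $e$ and $e'$, and let $\delta=|e-e'|$. Then
$$\min(x,x'+\delta)\in X(c,e),\qquad\max(x',x-\delta)\in X(c,e').$$
These two trajectories add up to $x+x'$, so both are maximizers.

For $e=e'$, this shows that the compact set of maximizers is closed under pointwise maxima. Let $\xi(c,e)$ be its greatest element. Taking $x=\xi(c,e)$ and $x'=\xi(c,e')$ above gives $x-\delta\leq x'$. Exchanging $e$ and $e'$ finishes the proof. ∎

This already gives a class of cascades to which the method of [1] extends without loss. It contains all steady cascades with equal release margins.

**Proposition 2.** *If a cascade is steady and both $c_r$ and $y_r/c_r$ are nondecreasing in $r\geq1$, then $H(c,s)=\sum_r\eta_rB(c_r,y_r)$.*

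*Proof.* The inclusion $\subseteq$ follows from $|x_r|\leq y_r$. Conversely, fix $\pi$, let $\theta_r=y_r/c_r$, and set $x_r=c_r\,\xi(1,\theta_r)$. This trajectory is optimal in $X(c_r,y_r)$. We have $|x_1|\leq s_1$, and for $r\geq2$,
$$|x_r-x_{r-1}|\leq c_r(\theta_r-\theta_{r-1})+(c_r-c_{r-1})\theta_{r-1}=s_r.$$
So $x$ is feasible, and the two sets have the same support function. ∎

### B. Sharing the reservoirs

The next lemma is the source of the logarithm and of its leading constant.

**Lemma 3.** *Let $\zeta_0=0,\zeta_1,\dots,\zeta_R$ enumerate $y_0,\dots,y_R$, and let $\operatorname{dist}_k(y)=\min_{l\leq k}|y-\zeta_l|$. There are continuous piecewise affine functions $u_1,\dots,u_R\geq0$ on $[0,y_R]$ such that*

- *(a) $u_k(\zeta_l)=0$ for $l<k$;*
- *(b) $u_k\geq\operatorname{dist}_{k-1}-\operatorname{dist}_k$;*
- *(c) $\sum_k|u_k'|\leq\log_2R+4$ almost everywhere.*

*Proof.* At step $k$, write $\zeta=\zeta_k$, and let $a<\zeta<b$ be its neighbors among the earlier points. We allow $b=+\infty$. Let $\delta_k=\min(\zeta-a,\,b-\zeta)$. The function $\operatorname{dist}_{k-1}-\operatorname{dist}_k$ is at most $\delta_k$, and it vanishes outside $[\frac{a+\zeta}2,\frac{\zeta+b}2]$.

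Associate with this step a *left window* $[a,\frac{a+\zeta}2]$ and, if $b<\infty$, a *right window* $[\frac{\zeta+b}2,b]$. Give each window the *demand* $\delta_k$. The function $u_k$ will rise by $\delta_k$ in the left window and fall by $\delta_k$ in the right window.

**Claim.** *The windows contained in an interval $J=[\mu,\nu]\subseteq[0,y_R]$ have total demand at most $(\log_2R+4)|J|$.*

Every window contains one of the points $\zeta_l$, so we may assume that $J$ does too. Let $\zeta^*$ be the first point of the enumeration lying in $J$. We distinguish three kinds of steps.

*Steps with $[a,b]\subseteq J$.* The points $\zeta_0,\dots,\zeta_k$ cut $J$ into at most $R$ pieces $I$. Let
$$\Phi_k=\sum_I|I|\log_2(|J|/|I|).$$
This quantity is nonnegative, nondecreasing in $k$, and at most $|J|\log_2R$. For a step with $[a,b]\subseteq J$, put $\theta=\delta_k/(b-a)\leq\frac12$. By concavity of the binary entropy,
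$$\Phi_k-\Phi_{k-1}=(b-a)\big(-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)\big)\geq2\delta_k.$$
The windows of these steps therefore demand at most $|J|\log_2R$.

*Other steps whose left window lies in $J$.* Here $\mu\leq a<\nu<b$ and $\zeta-a\leq2(\nu-a)$. The gaps $(a,b)$ of these steps all contain $\nu$, so they are nested. Attach to each of them the number
$$\Psi=\min\big(b-a,\ 4(\nu-a)\big).$$
Let $\Psi'$ be the value at the next such step, or 0 if there is none.

- If $\zeta\geq\nu$, the next gap lies in $(a,\zeta)$, so $\Psi'\leq\zeta-a$. Also $\Psi\geq\min(b-a,\,2(\zeta-a))=\zeta-a+\delta_k$.
- If $\zeta<\nu$, the next gap lies in $(\zeta,b)$, so $\Psi'\leq\min(b-\zeta,\,4(\nu-\zeta))=\Psi-(\zeta-a)$.

In both cases $\delta_k\leq\Psi-\Psi'$. These left windows thus demand at most the first value of $\Psi$. The point $\zeta^*$ is enumerated no later than $a$, so it is not in $(a,b)$. Since $\zeta^*\leq\nu<b$, we get $\zeta^*\leq a$. The first value of $\Psi$ is therefore at most $4(\nu-\zeta^*)$.

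*Other steps whose right window lies in $J$.* By symmetry, these right windows demand at most $4(\zeta^*-\mu)$.

Adding the three bounds proves the claim.

We now apply Gale's supply–demand theorem [13]. It states that, in a finite bipartite graph, all demands can be met if every set of demand nodes asks for at most the total supply of its neighbors. Cut $[0,y_R]$ into cells at the endpoints of the windows. Let a cell $I$ supply $(\log_2R+4)|I|$, to be shared among the windows containing it. For any set of windows, Gale's condition follows by applying the claim to each connected component of their union.

Spread each shipment uniformly over its cell. Each window then receives a density $\varphi\geq0$, supported in the window, whose integral is its demand. The sum of all these densities is at most $\log_2R+4$. Define
$$u_k(y)=\int_0^y\big(\varphi_k^{\rm left}-\varphi_k^{\rm right}\big),$$
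with $\varphi_k^{\rm right}=0$ if $b=\infty$. This function is nonnegative, vanishes outside $(a,b)$, and equals $\delta_k$ on $[\frac{a+\zeta}2,\frac{\zeta+b}2]\cap[0,y_R]$. Properties (a)–(c) follow. ∎

### C. Proof of Theorem 5

**First inclusion.** Let $x$ satisfy (2), and fix $r$. For each $i$, let $j(i)$ attain the minimum defining $d_{r,i}$. Then $|\Delta x_{j(i)}|\leq2^i$ and $|x_{j(i)}-x_r|\leq d_{r,i}$.

We construct trajectories $w_i$, vanishing at times $0$ and $T$, such that
$$|\Delta w_i|\leq2^i,\qquad|w_i-x_r|\leq d_{r,i}.\tag{10}$$
Start with $w_i=0$ at an index for which $2^i<\min_{j\geq1}c_j$. There $d_{r,i}=y_r$, so (10) holds. Then define, pointwise,
$$w_i=\operatorname{median}\big(w_{i-1}-e_{r,i},\ \ x_{j(i)},\ \ w_{i-1}+e_{r,i}\big).$$
The median preserves the bound $2^i$ on increments, and it vanishes at times $0$ and $T$. Its first two arguments are at most $x_r+d_{r,i}$, and its last two are at least $x_r-d_{r,i}$. This proves (10).

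Once $2^i\geq c_r$, we have $d_{r,i}=0$ and so $w_i=x_r$. Thus $x_r$ is the sum of the differences $w_i-w_{i-1}$, which lie in $X(3\cdot2^{i-1},e_{r,i})$. Multiplying by $\eta_r$ and summing over $r$ gives $H(c,s)\subseteq F(c,s)$.

**Second inclusion.** Apply Lemma 3 with the positions enumerated by nondecreasing $c_r$. Let $U_{r,i}$ be the sum of $u_k(y_r)$ over the steps $k$ whose plant has its release margin in $(2^{i-1},2^i]$. Properties (a), (b) and (c) give, respectively,
$$U_{r,i}=0\ \text{ if }c_r\leq2^{i-1},\qquad U_{r,i}\geq e_{r,i},\qquad\sum_i|U_{r,i}-U_{r-1,i}|\leq(\log_2R+4)s_r.$$

Fix $\pi$. With the maximizers of Lemma 2, set
$$x_r=\sum_i\xi\big(3\cdot2^{i-1},\,U_{r,i}\big).$$
The first property gives $x_0=0$ and
$$|\Delta x_r|\leq\sum_{i:\ 2^{i-1}<c_r}3\cdot2^{i-1}\leq6c_r.$$
The third property and Lemma 2 give $|x_r-x_{r-1}|\leq(\log_2R+4)s_r$. So the output $p$ of $x$ lies in $H(6c,(\log_2R+4)s)$. By the second property, $\langle\pi,p\rangle\geq h_{F(c,s)}(\pi)$. Since $\pi$ is arbitrary and both sets are compact and convex, the inclusion follows. ∎

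### D. Consequences for the UC problem

**Corollary 1.** *Consider a cascade with at most $R$ plants and spread $(\gamma,\gamma')$, and let*
$$\kappa=\max\{6\gamma,\ \gamma'(\log_2R+4)\}.$$
*Then $Q=F(\gamma c,\gamma's)/\kappa$ is a sum of at most $R^2$ batteries, and $Q\subseteq H\subseteq\kappa Q$.*

*Proof.* By Theorem 5,
$$H\subseteq H(\gamma c,\gamma's)\subseteq F(\gamma c,\gamma's)\subseteq H(\kappa c,\kappa s)=\kappa H(c,s)\subseteq\kappa H.\qquad∎$$

For steady cascades and $R\geq4$, this factor equals $\log_2R+4$. Together with Theorem 3, applied with $m=\lfloor\log_2R\rfloor$ and $\varepsilon\to0$, this proves Theorem 2.

**Corollary 2.**

1. *Consider a convex UC problem with any number of cascades, each with at most $R$ plants and spread $(\gamma,\gamma')$. Replace each cascade by the batteries of Corollary 1. Then every feasible dispatch can be delivered by the true cascades, and the saving is at least $1/\kappa$ times the true saving.*
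2. *For the cascade of Theorem 3 and any g-polymatroid $Q\subseteq H$, there is a convex UC problem with one other production unit in which the saving from $Q$ is at most $(1+\varepsilon)/(\log_2R+1)$ times the true saving.*

*Proof.* 1. The inclusions $H/\kappa\subseteq Q\subseteq H$ pass to Minkowski sums. Take optimal solutions of (3) for $H$ and for $\{0\}$, and average them with weights $1/\kappa$ and $1-1/\kappa$. The result is feasible for $Q$ and has the stated saving.

2. Take no EVs, and one unit with nonbinding limits whose unit cost is 1 on $A_k$ and 0 elsewhere. The savings from $Q$ and from $H$ are $h_Q(A_k)$ and $h_H(A_k)\geq2R$. By Lemma 1, some $k$ satisfies $h_Q(A_k)\leq2R(1+\varepsilon)/(m+1)$. ∎

In the first statement, the batteries can be merged with the EV fleet. The algorithm of [1] then runs without any increase in dimension.

## VI. CONCLUDING REMARKS

The exact aggregation available for EVs does not extend to general hydropower cascades. For steady linear cascades, the best g-polymatroid model loses a factor $\log_2R+O(1)$ in the worst case. Independent batteries already achieve this bound, so richer submodular functions cannot improve it by more than an additive constant.

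These are worst-case statements, and we have not measured the distortion of real valleys. Three questions remain open. For steady cascades with equal heads and volumes, our bounds leave a gap between $\sqrt{\log R}$ and $\log R$. For valleys with confluences or travel delays, the lower bounds still apply, but we have no matching upper bound. Finally, we do not know whether the dependence on the volume spread $\gamma'$ in Corollary 1 is necessary.
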